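\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\bin}[1]{\{0,1\}^{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{The maximal violation of additivity of on-line decision complexity on $n$-bit strings is $\beta n+O(\log n)$, with $0.313<\beta<0.419$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $D(z)$ be the on-line decision complexity of the odd bits of a binary string $z$, plus that of its even bits, minus the Kolmogorov complexity of $z$. We prove that the maximum of $D$ on strings of length $n$ is $\beta n+O(\log n)$ for a computable real $\beta$ with $0.313<\beta<0.419$. The earlier bounds on the growth rate were $\frac12\log\frac32\approx0.292$ and some constant below $\frac12$. The prefixes of one infinite sequence attain the maximum within $O(\log n)$. We also give a formula for $\beta$ that involves only finite probability spaces.
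\end{abstract}

\section{Introduction}

Suppose that two programs write a binary string $z$ together, taking turns, and that each sees the bits written so far. Their minimal lengths $K_\odd(z)$ and $K_\ev(z)$ are on-line decision complexities in the sense of \cite{CSVV}. The chain rule for Shannon entropy suggests that
$$
D(z)=K_\odd(z)+K_\ev(z)-K(z)
$$
is small. Muchnik \cite{Muchnik} found that the corresponding statement for randomness is false, and Bauwens \cite{B09} proved that $D(z)$ can be linear in the length of $z$. In later work \cite{B14} he obtained
\begin{equation}\label{eq:old}
0.292\approx\tfrac12\log\tfrac32\;\leq\;\limsup_{l(z)\to\infty}\frac{D(z)}{l(z)}\;<\;\tfrac12
\end{equation}
and raised the question of the exact value. To our knowledge these are the best bounds proved so far.\footnote{Bauwens and Marchenko \cite{BM}, who prove additivity for a space-bounded variant, quote Theorem~2 of \cite{B14} with the coefficient $\log\frac43$. That theorem gains $\log\frac43$ for each \emph{pair} of bits, so its coefficient is $\frac12\log\frac43\approx0.208$. The stronger lower bound in \eqref{eq:old} is from the appendix of \cite{B14}.}

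We improve both sides of \eqref{eq:old}, to $0.313$ and $0.419$. We also show that the maximal violation is a linear function of the length up to a logarithmic term, that its slope is computable, and that this slope is the growth rate of an extremal problem about conditional probabilities. We do not obtain a closed form for the slope.

\section{Definitions and notation}\label{sec:defs}

The length of a string $z$ is $l(z)$, its $i$-th bit is $z_i$, and its prefix of length $i$ is $z^i$. The empty string is $\epsilon$. Logarithms are binary, and $O(\log n)$ stands for $O(\log(n+2))$. Hidden constants never depend on the strings involved.

Fix an optimal prefix-free interpreter $\Phi$, and let $K(z|v)$ be the corresponding Kolmogorov complexity. We use two standard facts \cite{LV}. First, if a program of length $c$ enumerates from $v$ a set of pairs $(z,k)$ with $\sum2^{-k}\leq1$, then $K(z|v)\leq k+c+O(1)$ for each pair. Second, $K(uw)=K(u)+K(w|u)+O(\log l(uw))$.

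For $X\in\{\odd,\ev\}$ let
\begin{align*}
K_X(z|v)&=\min\{l(p):\Phi(p|z^{i-1},v)=z_i\text{ for all }i\leq l(z)\text{ of parity }X\},\\
D(z|v)&=K_\odd(z|v)+K_\ev(z|v)-K(z|v).
\end{align*}
An empty condition is omitted. In \cite{B09} a program receives only the earlier bits of the other parity. This changes $K_X$ by $O(1)$, since the program can recompute its own bits. For $l(z)=n$ we clearly have
\begin{equation}\label{eq:trivial}
K_X(z|v)\leq n/2+O(\log n),\qquad D(z|v)\geq-O(\log n).
\end{equation}

We view strings as nodes of a binary tree and use the alternating norms of \cite{B14}. For $f:\bin n\to[0,\infty)$, put $N_X(f,u)=f(u)$ if $l(u)=n$, and for shorter $u$ put
$$
N_X(f,u)=\begin{cases}
N_X(f,u0)+N_X(f,u1)&\text{if $l(u)+1$ has parity $X$,}\\
\max\{N_X(f,u0),N_X(f,u1)\}&\text{otherwise.}
\end{cases}
$$
Accordingly, $u$ is a \emph{sum node} or a \emph{max node}. Each $N_X(\cdot,u)$ is monotone, positively homogeneous and subadditive. Let $\|f\|_X=N_X(f,\epsilon)$. Sets are identified with their indicator functions.

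A set $T\subseteq\bin n$ is \emph{$X$-branching} if any two of its elements first differ at a position of parity $X$. Induction on the tree gives
\begin{equation}\label{eq:branching}
\|f\|_X=\max\Big\{\sum_{z\in T}f(z):T\text{ is $X$-branching}\Big\}.
\end{equation}
The constant function $1$ has odd norm $2^{\lceil n/2\rceil}$ and even norm $2^{\lfloor n/2\rfloor}$.

\section{Main result and proof tactic}

\begin{proposition}\label{prop:main}
There is a computable real $\beta$ with $0.313<\beta<0.419$ such that
$$
\max_{z\in\bin n}D(z)=\beta n+O(\log n).
$$
Moreover, some infinite binary sequence $\zeta$ satisfies $D(\zeta^n)=\beta n+O(\log n)$ for all $n$.
\end{proposition}

The constant can be described without programs. Consider a finite probability space with a filtration $(\mathcal F_t)$, a random odd-branching set $T_\odd\subseteq\bin n$, and a random even-branching set $T_\ev\subseteq\bin n$. The sets may be dependent and may be empty. Let $V_n$ be the supremum, over all such objects, of
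\begin{equation}\label{eq:V}
\E\sum_{z\in\bin n}\max_t\Big(\Pr[z\in T_\odd\,|\,\mathcal F_t]\cdot\Pr[z\in T_\ev\,|\,\mathcal F_t]\Big).
\end{equation}

\begin{proposition}\label{prop:formula}
We have $\log V_n=\beta n+O(\log n)$. In particular, $2^\beta=\lim_n V_n^{1/n}$.
\end{proposition}

As in \cite{Muchnik,B14}, the argument is based on a game. Alice announces strings with short descriptions, and Bob must provide on-line descriptions for them. The value of our game equals the maximum of $D(z|v)$ within $O(\log n)$, whatever the condition $v$. Together with a chain rule, this gives the linear growth and the computability of $\beta$.

The lower bound in \eqref{eq:old} comes from repeating a strategy for two bits. We use instead two random lists of moves, in the spirit of Yao's principle \cite{Yao}. One list tests Bob's odd descriptions and the other his even descriptions. Bob pays when he cannot tell which list is being played (Lemma~\ref{lem:overlap}). The lists are built recursively, following the left-to-right evaluation of AND--OR trees studied in \cite{Pearl,SW}. One list imitates parts of the other, and a slightly biased imitation saves more than it reveals (Lemma~\ref{lem:lists}).

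For the upper bound, we give each subtree a budget equal to the number of strings enumerated in it. At a max node, a child can also use the budget of its sibling. We spend this surplus in such a way that the total gain does not depend on the order of enumeration (Lemma~\ref{lem:weights}). This helps only the average string, but polynomially many repetitions reach every string.

Proposition~\ref{prop:formula} follows from Lemma~\ref{lem:overlap} and the minimax theorem. A related phenomenon, which we do not use, is the exponential growth of martingale constants in iterated $L_p(L_q)$ spaces \cite{Qiu}.

\section{Proof}

We begin with a finite form of the on-line coding theorem \cite{CSVV} and with the chain rule of \cite{B14}. Both are known, and short proofs are included in the form that we need.

\begin{lemma}\label{lem:coding}
Let $n\geq1$ and $X\in\{\odd,\ev\}$, and let $v$ be a string.
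\begin{enumerate}[(a)]
\item The set $\{z\in\bin n:K_X(z|v)\leq i\}$ has $X$-norm less than $2^{i+1}$. The function $2^{-K_X(\cdot|v)}$ on $\bin n$ has $X$-norm $O(n)$.
\item If a program of length $c$ enumerates $S\subseteq\bin n$ from $v$, and $\|S\|_X\leq2^i$, then $K_X(z|v)\leq i+c+O(\log n)$ for all $z\in S$.
\item If a program of length $O(\log n)$ approximates $f:\bin n\to[0,1]$ from below given $v$, and $\|f\|_X\leq1$, then $K_X(z|v)\leq-\log f(z)+O(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
No program works for two different elements of an $X$-branching set. With \eqref{eq:branching} this gives the first claim of (a). The second follows by summing over the $O(n)$ possible values of $K_X$.

For (b) we may assume $0\leq i\leq n$. During the enumeration we keep at each node $u$ a growing set of at least $N_X(S',u)$ tokens, where $S'$ is the part of $S$ seen so far. The root has $2^i$ tokens. A max node passes all its tokens to both children. A sum node $u$ passes disjoint subsets of sizes exactly $N_X(S',u0)$ and $N_X(S',u1)$. When $S'$ grows, these sets can be enlarged from the root downwards, because the two sizes add up to $N_X(S',u)$. A token defines a program: on input $u$, wait until the token reaches a child $ub$ and print $b$. Each $z\in S$ eventually receives a token, and its program works for $z$.

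For (c), apply (b) to the sets $\{z:f(z)>2^{-i}\}$ with $i\leq n$, and use \eqref{eq:trivial} for the remaining strings.
\end{proof}

\begin{lemma}\label{lem:chain}
If $l(uw)=n$, then $D(uw)=D(u)+D(w|u)+O(\log n)$.
\end{lemma}

\begin{proof}
Let $Y=X$ if $l(u)$ is even, and let $Y$ be the other parity if $l(u)$ is odd. It suffices to prove
$$
K_X(uw)=K_X(u)+K_Y(w|u)+O(\log n).
$$
Combining two programs gives $\leq$. For the converse, let $i=K_X(uw)$ and $S=\{z\in\bin n:K_X(z)\leq i\}$. Choose $j$ with $2^j\leq N_X(S,u)<2^{j+1}$. The set $\{w':uw'\in S\}$ has $Y$-norm less than $2^{j+1}$. The set
$$
U=\{u'\in\bin{l(u)}:N_X(S,u')\geq2^j\}
$$
is enumerable from $n,l(u),i,j$, and $2^j\|U\|_X\leq\|S\|_X<2^{i+1}$. Lemma~\ref{lem:coding}(b) gives $K_Y(w|u)\leq j+O(\log n)$ and $K_X(u)\leq i-j+O(\log n)$.
\end{proof}

For integers $n\geq1$ and $d\geq0$, the game $G(n,d)$ is played as follows. Alice announces distinct pairs $(z,k)\in\bin n\times\{0,\dots,n\}$, subject to $\sum2^{-k}\leq1$. Bob answers each pair immediately with integers $i,j\geq0$ such that
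$$
i+j\leq k+d.
$$
Let $f(z)$ and $g(z)$ be the largest values of $2^{-i}$ and $2^{-j}$ among his answers for $z$, or $0$ if there are none. Bob wins if $\|f\|_\odd\leq1$ and $\|g\|_\ev\leq1$ throughout the play.

Bob wins $G(n,n)$ by always answering $(\lceil n/2\rceil,\lfloor n/2\rfloor)$. Let $d(n)$ be the least $d$ for which he has a winning strategy. The game is finite, so exhaustive search computes $d(n)$ and a strategy for the winner of each $G(n,d)$.

\begin{lemma}\label{lem:game}
For all $v$ we have $\max_{z\in\bin n}D(z|v)=d(n)+O(\log n)$.
\end{lemma}

\begin{proof}
Let Alice enumerate the pairs $(z,k)$ with $K(z|v)<k\leq n$. This is legal by Kraft's inequality. Let Bob use his winning strategy for $d(n)$, and apply Lemma~\ref{lem:coding}(c) to his functions $f$ and $g$. This gives $D(z|v)\leq d(n)+O(\log n)$ whenever $K(z|v)<n$. For the other strings the bound follows from \eqref{eq:trivial}.

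For the converse we may assume $d(n)\geq1$, again by \eqref{eq:trivial}. Let Alice use her winning strategy for $d=d(n)-1$. Choose an integer $c=O(\log n)$ such that $2^c$ bounds the norms of the functions $2^{-K_X(\cdot|v)}$ in Lemma~\ref{lem:coding}(a). On a move $(z,k)$, Bob runs all programs until he finds $i,j$ with
$$
i\geq K_\odd(z|v)+c,\qquad j\geq K_\ev(z|v)+c,\qquad i+j\leq k+d,
$$
and answers $(i,j)$. Such answers keep both norms at most $1$. Since Alice's strategy is winning, his search must fail for some move $(z,k)$. Hence
$$
K_\odd(z|v)+K_\ev(z|v)>k+d-2c.
$$
Alice's moves in this play are enumerable from $n,c,v$, so $K(z|v)\leq k+O(\log n)$. Therefore $D(z|v)\geq d(n)-O(\log n)$.
\end{proof}

The next two lemmas bound $d(n)$ from below. A \emph{list} over $\bin n$ is a finite sequence of entries $(z,p)$, with distinct strings $z\in\bin n$ and real \emph{weights} $p>0$. Its \emph{cost} is the sum of the weights. In an \emph{$X$-marked} list some entries are marked, and their strings form an $X$-branching set. All random lists below take finitely many values.

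For a random marked list $A$ and a nonempty unmarked list $h$, let $A[h]$ be the probability that $A$ begins with $h$, disregarding marks, and that the last entry of this initial part is marked. Let $p_h$ be the last weight in $h$. The \emph{overlap} of two random marked lists is
$$
Z(A,B)=\sum_h\sqrt{A[h]\,B[h]\,p_h}.
$$

\begin{lemma}\label{lem:overlap}
Let $A$ be a random odd-marked list and $B$ a random even-marked list over $\bin n$, both of expected cost at most $C$, where $C>0$. Then
$$
2^{d(n)}\geq\frac{Z(A,B)^2}{32\,C}.
$$
\end{lemma}

\begin{proof}
After dividing all weights by $C$ we may assume $C=1$. Fix a winning strategy of Bob for $d=d(n)$. Given a list, process its entries in order. For an entry $(z,p)$, let $t$ be the cost up to and including this entry, and put
$$
k=\big\lceil\log\big((1+t)^2/p\big)\big\rceil\geq0.
$$
Along the list we have $\sum2^{-k}\leq\sum p/(1+t)^2\leq\int_0^\infty(1+t)^{-2}\,dt=1$. If $k\leq n$, submit $(z,k)$ to Bob and let $(i,j)$ be his answer. Otherwise let $(i,j)=(\lceil n/2\rceil,\lfloor n/2\rfloor)$. In both cases $i+j\leq k+d$.

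Let $h$ be the initial part of the list that ends at this entry. The numbers
$$
f_h=(1+t)2^{-i},\qquad g_h=(1+t)2^{-j}
$$
depend only on $h$, and $f_hg_h\geq2^{-d-1}p_h$.

In an odd-marked list, the sum of $2^{-i}$ over the marked entries is at most $2$: by \eqref{eq:branching}, the submitted entries contribute at most $1$, and so do the others. Thus the sum of $f_h$ over the marked entries is at most $2(1+\text{cost})$. Taking expectations gives $\sum_hA[h]f_h\leq4$. In the same way $\sum_hB[h]g_h\leq4$. By the Cauchy--Schwarz inequality,
\[
2^{-(d+1)/2}Z(A,B)\leq\sum_h\sqrt{A[h]f_h\cdot B[h]g_h}\leq4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lists}
For every $n$ there are a random odd-marked list and a random even-marked list over $\bin n$ with expected costs at most $3$ and overlap at least $1.1147^n$.
\end{lemma}

\begin{proof}
Let $s_0=0.5$ and $s_1=0.82$. For a list $w$ and a bit $b$, let $bw$ be the list obtained by putting $b$ in front of every string and multiplying every weight by $s_b$, keeping the marks. Concatenation of lists is written with a semicolon. For $k\in\{1,2,3,4\}$ let $k'=\min\{k+1,4\}$, and fix the following numbers.
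$$
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
q_k&0.31&0.355&0.375&0.39\\
x_k&0.898&0.959&0.987&1
\end{array}
$$
Both $A_0^k$ and $B_0^k$ consist of the single marked entry $(\epsilon,1)$. Define
\begin{align*}
A_{n+1}^k&=0B_n^{k'}\,;\,1B_n^{k'},\\
B_{n+1}^k&=\begin{cases}
0A_n^k&\text{with probability }1-q_k,\\
(0B_n^1\text{ with its marks erased})\,;\,1A_n^k&\text{with probability }q_k.
\end{cases}
\end{align*}
Every occurrence of a list on the right is an independent copy. By induction all lists are nonempty, $A_n^k$ is odd-marked, and $B_n^k$ is even-marked. We show that $A_n^4$ and $B_n^4$ satisfy the lemma. The lists with $k<4$ serve to make $B_n^1$ a cheaper imitation of $B_n^4$.

\medskip\noindent\emph{Costs.}
We claim that the expected cost of $B_n^k$ is at most $2x_k$, and that of $A_n^k$ is at most $2\cdot1.32\,x_{k'}$. This holds for $n=0$. The induction step for $A$ follows from $s_0+s_1=1.32$. For $B$ it requires
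$$
q_ks_0x_1+1.32\big((1-q_k)s_0+q_ks_1\big)x_{k'}\leq x_k.
$$
The left side equals $0.449\,q_k+(0.66+0.4224\,q_k)x_{k'}$. For $k=1,2,3,4$ it is less than
$$
0.8978,\qquad0.9589,\qquad0.9868,\qquad0.9999,
$$
respectively. This proves the claim, so all expected costs are at most $3$.

\medskip\noindent\emph{Quality of the imitation.}
For random lists $U,U'$, with marks disregarded, let
$$
\aff(U,U')=\sum_w\sqrt{\Pr[U=w]\Pr[U'=w]}
$$
be their Hellinger affinity. Put $\gamma_k=\sqrt{q_kq_4}+\sqrt{(1-q_k)(1-q_4)}$. The first bits of the strings show how a list splits into its parts, and which case of the definition occurred. Hence
\begin{align*}
\aff(A_{n+1}^4,A_{n+1}^k)&=\aff(B_n^4,B_n^{k'})^2,\\
\aff(B_{n+1}^4,B_{n+1}^k)&=\gamma_k\aff(A_n^4,A_n^k).
\end{align*}
Let $c_4=1$ and $c_k=\gamma_kc_{k+1}^2$ for $k<4$. For $n=0$ all affinities are $1$. Induction gives $\aff(B_n^4,B_n^k)\geq c_k$ and $\aff(A_n^4,A_n^k)\geq c_{k'}^2$. Since $\gamma_1>0.99647$, $\gamma_2>0.99934$ and $\gamma_3>0.99988$, we obtain
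\begin{equation}\label{eq:aff}
\aff(B_n^4,B_n^1)\geq\gamma_1\gamma_2^2\gamma_3^4>0.99467.
\end{equation}

\medskip\noindent\emph{Overlap.}
For nonempty unmarked lists $h,w$ over $\bin n$, the definitions give
\begin{align*}
A_{n+1}^4[0h]&=B_n^4[h],&A_{n+1}^4[0w;1h]&=\Pr[B_n^4=w]\,B_n^4[h],\\
B_{n+1}^4[0h]&=(1-q_4)A_n^4[h],&B_{n+1}^4[0w;1h]&=q_4\Pr[B_n^1=w]\,A_n^4[h].
\end{align*}
The last weights of $0h$ and $0w;1h$ are $s_0p_h$ and $s_1p_h$. So $Z_n=Z(A_n^4,B_n^4)$ satisfies $Z_0=1$ and
$$
Z_{n+1}=\Big(\sqrt{(1-q_4)s_0}+\sqrt{q_4s_1}\,\aff(B_n^4,B_n^1)\Big)Z_n.
$$
By \eqref{eq:aff}, the factor exceeds $0.55226+0.56550\cdot0.99467>1.1147$.
\end{proof}

We turn to the upper bound. Fix
$$
\alpha=0.4,\qquad r=0.1148,\qquad\delta=-\alpha\log(1-r)<0.0704.
$$
For reals $a,b\geq0$ let $H(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, with $0\log0=0$, and let
$$
F(a,b)=\alpha\min_{r\leq\theta\leq1-r}\Big(a\log\frac{1-r}{\theta}+b\log\frac{1-r}{1-\theta}\Big).
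$$
The function $F$ is symmetric, and $F(0,0)=0$. Allowing all $\theta\in(0,1)$ shows that
\begin{equation}\label{eq:FH}
F(a,b)\geq\alpha H(a,b)-\delta(a+b).
\end{equation}
For integers $a\geq1$ and $b\geq0$ define the \emph{multiplier} $m(a,b)=2^{F(a,b)-F(a-1,b)}$.

\begin{lemma}\label{lem:multiplier}
The multiplier $m(a,b)$ lies in $[1,4]$, is non-increasing in $a$, and is non-decreasing in $b$. Moreover,
$$
\sum_{j=1}^am(j,b)\leq a+b.
$$
\end{lemma}

\begin{proof}
For $\rho\in[0,1]$ let $\bar\rho$ be the nearest point of $[r,1-r]$, and put $\varphi(\rho)=((1-r)/\bar\rho)^\alpha$. This function is non-increasing, has values in $[1,4]$, and equals $1$ for $\rho\geq1-r$.

The minimum defining $F(a,b)$ is attained at $\theta=\bar\rho$, where $\rho=a/(a+b)$. Differentiating in each of the regions $\rho<r$, $r<\rho<1-r$ and $\rho>1-r$ gives $\partial F/\partial a=\log\varphi(\rho)$. Since $F$ is continuous,
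$$
\log m(a,b)=\int_{a-1}^a\log\varphi\Big(\frac t{t+b}\Big)\,dt.
$$
This proves the first three claims. By Jensen's inequality,
$$
\sum_{j=1}^am(j,b)\leq\int_0^a\varphi\Big(\frac t{t+b}\Big)dt\leq a+bI,
\quad\text{where}\quad I=\int_0^\infty\Big(\varphi\Big(\frac y{1+y}\Big)-1\Big)dy.
$$
It remains to check that $I\leq1$. Integration by parts with $y=\rho/(1-\rho)$ gives
$$
I=\alpha(1-r)^\alpha\int_r^{1-r}\frac{\rho^{-\alpha}}{1-\rho}\,d\rho
=\alpha(1-r)^\alpha\Big(\ln\frac{1-r}r+\int_r^{1-r}\psi(\rho)\,d\rho\Big),
$$
where $\psi(\rho)=(\rho^{-\alpha}-1)/(1-\rho)$. The function $\psi$ is a power series in $1-\rho$ with positive coefficients. So it is convex, and the trapezoid rule bounds its integral from above. The values
$$
\begin{array}{c|ccccc}
\rho&0.1148&0.2&0.35&0.6&0.8852\\\hline
\text{upper bound on }\psi(\rho)&1.556&1.130&0.803&0.567&0.436
\end{array}
$$
show that this integral is less than $0.574$. Also $\ln((1-r)/r)<2.043$ and $(1-r)^\alpha<0.953$. Thus $I<0.4\cdot0.953\cdot2.617<1$.
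\end{proof}

Consider a sequence $z(1),\dots,z(M)$ of distinct $n$-bit strings. To the string $z=z(t)$ and a position $i$ we attach the multiplier $m(a,b)$. Here $a$ counts the strings among $z(1),\dots,z(t)$ that extend $z^i$, and $b$ counts those that extend the sibling of $z^i$. Let $W_X(z)$ be the product of these multipliers over the positions whose parity is \emph{not} $X$. This number is determined at the moment that $z$ appears.

\begin{lemma}\label{lem:weights}
For each $t\leq M$ and each parity $X$, the restriction of $W_X$ to $\{z(1),\dots,z(t)\}$, extended by zero, has $X$-norm at most $t$. Furthermore,
\begin{equation}\label{eq:average}
\sum_{t=1}^M\log\big(W_\odd(z(t))\,W_\ev(z(t))\big)\geq\alpha M\log M-\delta nM.
\end{equation}
\end{lemma}

\begin{proof}
Fix $X$. For a node $u$, consider the first $a$ strings of the sequence that extend $u$. On these strings let $f_{u,a}$ be the product defining $W_X$, restricted to positions beyond $l(u)$. Elsewhere let $f_{u,a}$ be zero. We prove
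$$
N_X(f_{u,a},u)\leq a
$$
for all possible $a$, by induction from the leaves, where it is clear. The case $u=\epsilon$ is the first claim.

Suppose that $a_0$ of the $a$ strings extend $u0$ and $a_1$ extend $u1$. If $u$ is a sum node, it contributes no multiplier, and the induction hypothesis gives the bound $a_0+a_1$.

Let $u$ be a max node. For $j\leq a_0$, the $j$-th string through $u0$ was preceded by at most $a_1$ strings through $u1$. Its multiplier at position $l(u)+1$ is therefore at most $\mu_j=m(j,a_1)$. Put $\mu_{a_0+1}=0$. On the extensions of $u0$ we have
$$
f_{u,a}\leq\sum_{j=1}^{a_0}(\mu_j-\mu_{j+1})f_{u0,j},
$$
and the coefficients are nonnegative. The induction hypothesis and Lemma~\ref{lem:multiplier} give
$$
N_X(f_{u,a},u0)\leq\sum_{j=1}^{a_0}(\mu_j-\mu_{j+1})\,j=\sum_{j=1}^{a_0}\mu_j\leq a_0+a_1.
$$
The same holds for $u1$, which completes the induction.

For \eqref{eq:average}, let $M_u$ be the number of strings in the whole sequence that extend $u$. Since $F$ is symmetric, the logarithms of their multipliers at position $l(u)+1$ telescope to $F(M_{u0},M_{u1})$, whatever the order of arrival. Now apply \eqref{eq:FH} and sum over all internal nodes $u$. The terms $H(M_{u0},M_{u1})$ telescope to $M\log M$, and the numbers $M_u$ add up to $nM$.
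\end{proof}

\begin{lemma}\label{lem:upper}
Every string $z$ of length $n\geq1$ satisfies
$$
K_\odd(z)+K_\ev(z)\leq1.6\,K(z)+\delta n+O(\log n).
$$
\end{lemma}

\begin{proof}
In a sequence as above, call $z(t)$ \emph{good} if
$$
e_t=\log\big(W_\odd(z(t))\,W_\ev(z(t))\big)-\alpha\log t+\delta n+2
$$
passes a fixed computable test that accepts when $e_t\geq1$ and rejects when $e_t<0$. This is decided as soon as $z(t)$ appears. By \eqref{eq:average} we have $\sum_t(e_t-1)\geq M$. Each term is at most $2n+\delta n+1\leq4n$, and the terms of the strings that are not good are negative. Hence at least $M/(4n)$ strings are good.

Let $k=K(z)$. The first sequence enumerates the at most $2^k$ strings of length $n$ and complexity at most $k$. Each further sequence consists of the strings that are not good in the previous one, in order of appearance. Its multipliers are computed afresh. Since $2^n(1-\frac1{4n})^{4n^2}<1$, the string $z$ is good in one of the first $4n^2$ sequences. That sequence is enumerated by a program of length $O(\log n)$.

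Let $t\leq2^k$ be the index of $z$ in it, and let $\ell=\lceil\log t\rceil$. By Lemma~\ref{lem:weights}, the function $2^{-\ell}W_X$, restricted to the strings of index at most $2^\ell$, has $X$-norm at most $1$. Lemma~\ref{lem:coding}(c) gives
$$
K_X(z)\leq\log t-\log W_X(z)+O(\log n).
$$
We add these bounds for the two parities and use $e_t\geq0$. The sum is at most $(2-\alpha)\log t+\delta n+O(\log n)$, and $\log t\leq k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Maximize the identity of Lemma~\ref{lem:chain} first over $w$ and then over $u$. Lemma~\ref{lem:game} holds uniformly in the condition, so
\begin{equation}\label{eq:additive}
d(n+n')=d(n)+d(n')+O(\log(n+n')).
\end{equation}
In particular, consecutive terms of the sequence $2^{-k}d(2^kn)$ differ by $O(2^{-k}(k+\log(n+2)))$. The sequence therefore has a limit $L(n)=d(n)+O(\log n)$. By \eqref{eq:additive}, $L(n+n')=L(n)+L(n')$. With $\beta=L(1)$ this gives $d(n)=\beta n+O(\log n)$. Since $d$ is computable, so is $\beta$. By Lemma~\ref{lem:game}, for all $v$,
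\begin{equation}\label{eq:relative}
\max_{z\in\bin n}D(z|v)=\beta n+O(\log n).
\end{equation}

Lemmas~\ref{lem:overlap} and~\ref{lem:lists} give $2^{d(n)}\geq1.1147^{2n}/96$. Hence
$$
\beta\geq2\log1.1147>0.313.
$$
By Lemma~\ref{lem:upper} and \eqref{eq:trivial}, every $z\in\bin n$ satisfies
$$
D(z)\leq0.6\,K(z)+\delta n+O(\log n)\quad\text{and}\quad D(z)\leq n-K(z)+O(\log n).
$$
Averaging with weights $\frac58$ and $\frac38$ removes $K(z)$ and gives
$$
\beta\leq\frac{3+5\delta}8<0.419.
$$

Finally we construct $\zeta$. Let $n_k=2^{2^k}$ and start with any string of length $n_0$. Extend the prefix $u$ of length $n_k$ by a string $w$ of length $n_{k+1}-n_k$ that maximizes $D(w|u)$. Since $\sum_{j\leq k}\log n_j=O(\log n_k)$, Lemma~\ref{lem:chain} and \eqref{eq:relative} give $D(\zeta^{n_k})=\beta n_k+O(\log n_k)$. For $n_k\leq n<n_{k+1}$ they also give
$$
D(\zeta^n)\geq D(\zeta^{n_{k+1}})-\beta(n_{k+1}-n)-O(\log n_{k+1})\geq\beta n-O(\log n),
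$$
because $n_{k+1}\leq n^2$. The opposite inequality follows from \eqref{eq:relative}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
We show that $\log V_n=d(n)+O(\log n)$. Taking the same singleton for both sets shows that $V_n\geq1$, and clearly $V_n\leq2^n$. Write $P_t(z)$ and $Q_t(z)$ for the two conditional probabilities in \eqref{eq:V}.

\medskip\noindent\emph{Lower bound on $d(n)$.}
Choose a space for which \eqref{eq:V} is at least $V_n-\frac14$. The maxima below $2^{-n-1}$ contribute at most $\frac12$, so the others contribute at least $V_n/4$. Grouping them by powers of two, we find $p\in\{1,\frac12,\dots,2^{-n-1}\}$ such that
$$
C=p\cdot\E\,\big|\{z:\max_tP_t(z)Q_t(z)\geq p\}\big|\geq\frac{V_n}{8(n+2)}.
$$
List these strings, each with weight $p$, in order of the first time $\tau(z)$ at which $P_t(z)Q_t(z)\geq p$. Break ties lexicographically. Obtain $A$ by marking the elements of $T_\odd$, and $B$ by marking those of $T_\ev$. Both have expected cost $C$.

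Let $h$ be a list with last string $z$, and let $E_h$ be the event that our list begins with $h$. This event is determined at the stopping time $\tau(z)$. Thus
$$
A[h]=\E\big[\mathbf 1_{E_h}P_{\tau(z)}(z)\big],\qquad B[h]=\E\big[\mathbf 1_{E_h}Q_{\tau(z)}(z)\big].
$$
The Cauchy--Schwarz inequality gives $\sqrt{A[h]B[h]}\geq\sqrt p\,\Pr[E_h]$, and so $Z(A,B)\geq C$. By Lemma~\ref{lem:overlap}, $2^{d(n)}\geq V_n/(256(n+2))$.

\medskip\noindent\emph{Upper bound on $d(n)$.}
Now let $h$ range over the finitely many nonempty legal sequences of Alice's moves. Let $(z_h,k_h)$ be the last move of $h$, and let $p_h=2^{-k_h}$. Consider a probability distribution $a$ on pairs consisting of such a sequence and an odd-branching set. Let $a_h$ be the probability that the sequence begins with $h$ and the set contains $z_h$. Define $b$ and $b_h$ in the same way for even-branching sets.

Toss a fair coin and draw a pair from $a$ or from $b$. The drawn set is $T_\odd$ or $T_\ev$ respectively, and the other set is empty. Let $\mathcal F_t$ reveal the first $t$ moves, and let $\pi_h$ be the probability that the sequence begins with $h$. If $\pi_h>0$ and $h$ has $t$ moves, then on this event $P_t(z_h)Q_t(z_h)$ equals $\lambda_h=a_hb_h/(4\pi_h^2)$. A string occurs at most $n+1$ times in a sequence, so $\sum_h\pi_h\lambda_h\leq(n+1)V_n$. Alice's constraint gives $\sum_h\pi_hp_h\leq1$. Therefore
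\begin{equation}\label{eq:dual}
\sum_h\sqrt{a_hb_hp_h}=2\sum_h\pi_h\sqrt{\lambda_hp_h}\leq2\sqrt{(n+1)V_n}.
\end{equation}

For a real vector $y=(y_h)$ put $f_h=\sqrt{p_h}\,2^{y_h}$ and $g_h=\sqrt{p_h}\,2^{-y_h}$. The continuous function $\sum_h(a_hf_h+b_hg_h)$ is convex in $y$ and linear in $(a,b)$, and $(a,b)$ ranges over a compact convex set. Under these conditions the minimax theorem \cite{Sion} allows us to exchange the infimum and the maximum:
$$
\inf_y\max_{a,b}\sum_h(a_hf_h+b_hg_h)=\max_{a,b}\,2\sum_h\sqrt{a_hb_hp_h}.
$$
By \eqref{eq:dual}, for some $y$ the maximum on the left is at most $R=5\sqrt{(n+1)V_n}$. Take point masses for $a$ and $b$. Along every play, and for every odd-branching $T$, the numbers $f_h$ with $z_h\in T$ then add up to at most $R$. The same holds for $g_h$ and even-branching sets. In particular $f_h,g_h\leq R$.

Let Bob answer $h$ with $i=\lceil\log(R/f_h)\rceil$ and $j=\lceil\log(R/g_h)\rceil$. By \eqref{eq:branching} both his norms stay at most $1$, and $i+j\leq k_h+2\log R+2$. Hence $d(n)\leq\log V_n+O(\log n)$.
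\end{proof}

In the notation of \cite{B09}, we obtain the following form of its result for binary strings.

\begin{corollary}
Let $c<2\beta$, for example $c=0.626$. There is an infinite binary sequence $z$ such that for all large $n$,
$$
K(0\to z_1;\dots;z_{2n-2}\to z_{2n-1})+K(z_1\to z_2;\dots;z_{2n-1}\to z_{2n})-K(z^{2n})\geq cn.
$$
If $c>2\beta$, for example $c=0.838$, then for all large $n$ no string of length $2n$ satisfies this inequality.
\end{corollary}

\begin{proof}
The left side is $D(z^{2n})+O(1)$. Apply Proposition~\ref{prop:main}.
\end{proof}

\end{document}
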